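\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Constructing minimum information Markov kernels from sub-Markov kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Sei's theorem that the dependence and the marginal stationary distribution of a finite Markov chain of any order can be prescribed freely.
The kernel is obtained by maximizing an expected log-likelihood over kernels whose row sums are at most one.
The multipliers of the row constraints form its stationary distribution.
Neither the Perron--Frobenius theorem nor the generalized Pythagorean theorem is used.
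Uniqueness is proved for every order.
\end{abstract}

\section{Introduction}

In modeling a stationary time series, it is convenient to choose the marginal distribution and the temporal dependence separately.
Sei \cite{Sei2024} showed that this is always possible for Markov chains of any order on a finite state space, and called the resulting kernels minimum information Markov kernels.
Their statistical use is developed in \cite{SS2026}.

For first-order chains, the theorem reduces to matrix scaling \cite{SK1967}.
For higher orders, \cite{Sei2024} derives it from the generalized Pythagorean theorem of \cite{CCC1987} for exponential families of Markov kernels \cite{Nagaoka2005,HW2016}.
These families are built with the Perron--Frobenius theorem, and the main work is to show that the divergence rate is not minimized on the boundary of a polytope of stationary distributions.

In this paper, we prove the theorem directly.
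We allow the rows of the kernel to sum to less than one and maximize a linear function of its logarithm.
The logarithm is then nonpositive, which makes the existence of a maximizer immediate.
A single optimality condition shows that the rows sum to one, produces the stationary distribution and identifies its marginal.
The tools are the extreme value theorem, one derivative and elementary linear algebra; no proof below relies on a cited result.

Section~\ref{section:sub} contains the maximization argument, and Section~\ref{section:main} deduces the theorem from it.
A small case is worked out in Section~\ref{section:example}.
Section~\ref{section:discussion} compares the proof with earlier ones and records where its ingredients come from.

\section{Likelihood maximization for sub-Markov kernels} \label{section:sub}

Fix a finite, strongly connected directed graph $(\X,\E)$, where $\E\subset\X^2$.
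For $f,g\in\R^\E$ and $\kappa\in\R^\X$, put
\[
 \langle g,f\rangle=\sum_{(x,y)\in\E}g(x,y)f(x,y),
 \qquad
 \nabla\kappa(x,y)=\kappa(y)-\kappa(x).
\]
Logarithms of kernels are taken on $\E$, and sums involving functions on $\E$ run over edges only.

\begin{definition}[sub-Markov kernel]
A function $w(y|x)$ that is positive for $(x,y)\in\E$ and zero elsewhere is a {\em sub-Markov kernel} if $\sum_y w(y|x)\leq 1$ for all $x$, and a {\em Markov kernel} if equality holds for all $x$.
A function $p\in\R^\X$, of any sign, is {\em invariant} if $\sum_x p(x)w(y|x)=p(y)$ for all $y$.
A {\em stationary distribution} is an invariant probability distribution.
\end{definition}

\begin{lemma} \label{lemma:positive}
If an invariant function $p$ of a sub-Markov kernel $w$ is positive somewhere, then $p$ is positive everywhere and $w$ is a Markov kernel.
\end{lemma}

\begin{proof}
Put $A=\{x\mid p(x)>0\}$ and $w(A|x)=\sum_{y\in A}w(y|x)\leq 1$.
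Invariance gives
\[
 \sum_{x\in A}p(x)=\sum_{x\in\X}p(x)w(A|x)\leq\sum_{x\in A}p(x)w(A|x),
\]
which forces $w(A|x)=1$ for all $x\in A$.
Thus no edge leaves $A$, and $A=\X$ by strong connectivity.
\end{proof}

In particular, a kernel has at most one stationary distribution, since a nonzero difference of two would be invariant and take both signs.

\begin{lemma} \label{lemma:main}
Let $V\subset\R^\E$ be a linear subspace containing the constants and all $\nabla\kappa$.
Let $q$ be a positive probability distribution on $\E$ with $\langle q,\nabla\kappa\rangle=0$ for all $\kappa$.
Then, for each $C\in\R^\E$, exactly one Markov kernel $w$ with $\log w\in C+V$ has a stationary distribution $p$ such that
\begin{align}
 \sum_x p(x)\sum_y w(y|x)f(x,y)=\langle q,f\rangle
 \quad\text{for all } f\in V.
 \label{eq:match}
\end{align}
\end{lemma}

\begin{proof}
{\em The maximizer.}
We maximize $\langle q,\ell\rangle$ over the closed set
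\[
 S=\Big\{\ell\in C+V\ \Big|\ \sum_y e^{\ell(x,y)}\leq 1\text{ for all }x\Big\}.
\]
It contains $\ell_0=C-c$ for a large constant $c$.
Every $\ell\in S$ is nonpositive, so $\langle q,\ell\rangle\geq\langle q,\ell_0\rangle$ implies
$\langle q,\ell_0\rangle/q(x,y)\leq\ell(x,y)\leq 0$ on every edge.
By compactness, a maximizer $\ell$ exists.
Let $w=e^\ell$ be the corresponding sub-Markov kernel, and put $T=\{x\mid\sum_y w(y|x)=1\}$.

{\em The multipliers.}
Suppose that $f\in V$ satisfies $\sum_y w(y|x)f(x,y)=0$ for all $x\in T$.
We claim that $\langle q,f\rangle=0$.
If not, rescale $f$ so that $\langle q,f\rangle=2$, and consider $\ell+t(f-1)\in C+V$.
At $t=0$, the row sum $\sum_y w(y|x)e^{t(f(x,y)-1)}$ has value $1$ and derivative $-1$ if $x\in T$, and has value less than $1$ if $x\notin T$.
Hence $\ell+t(f-1)\in S$ for small $t>0$.
The objective has increased by $t$, a contradiction.

A linear functional that vanishes on the common null space of finitely many others is a linear combination of them.
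The claim therefore gives $p\in\R^\X$, zero outside $T$, for which (\ref{eq:match}) holds.

{\em Stationarity.}
Since $p$ is zero outside $T$, we have $p(x)\sum_y w(y|x)=p(x)$ for all $x$.
Taking $f=1$ and $f=\nabla\kappa$ in (\ref{eq:match}) thus gives
\[
 \sum_x p(x)=1,
 \qquad
 \sum_{x,y}p(x)w(y|x)\kappa(y)=\sum_x p(x)\kappa(x).
\]
As $\kappa$ is arbitrary, $p$ is invariant.
By Lemma~\ref{lemma:positive}, $w$ is a Markov kernel and $p$ is its stationary distribution.

{\em Uniqueness.}
Let $(w,p)$ and $(w',p')$ be any two solutions, and put $f=\log(w'/w)\in V$.
By (\ref{eq:match}) and $f\leq e^f-1$,
\[
 \langle q,f\rangle\leq\sum_x p(x)\sum_y\big(w'(y|x)-w(y|x)\big)=0.
\]
Since $p>0$ by Lemma~\ref{lemma:positive}, the inequality is strict unless $f=0$.
Exchanging the two solutions gives $\langle q,f\rangle\geq 0$, so $w=w'$.
\end{proof}

\section{Main results} \label{section:main}

In this section, $r$ denotes a strictly positive probability distribution on a finite set $\X$.
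We apply Lemma~\ref{lemma:main} with $q$ equal to the law of independent draws from $r$.

\subsection{First-order Markov chains}

The case $\E=\X^2$ shows the argument with the least notation.

\begin{theorem}[Theorem~1 of \cite{Sei2024}] \label{theorem:first}
For every $H:\X^2\to\R$, one can choose $\kappa,\delta\in\R^\X$ so that
\[
 w(y|x)=\exp\big(H(x,y)+\kappa(y)-\kappa(x)-\delta(y)\big)
\]
is a Markov kernel with stationary distribution $r$.
These conditions determine $\delta$, and determine $\kappa$ up to an additive constant.
\end{theorem}

\begin{proof}
Take $C=H$ and $q(x,y)=r(x)r(y)$, and let $V$ consist of all functions $f(x,y)=\kappa(y)-\kappa(x)-\delta(y)$.
For a Markov kernel with stationary distribution $p$, the two sides of (\ref{eq:match}) are $-\sum_y p(y)\delta(y)$ and $-\sum_y r(y)\delta(y)$.
So (\ref{eq:match}) says that $p=r$, and Lemma~\ref{lemma:main} gives a unique $w$.
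This kernel determines $\delta(x)=H(x,x)-\log w(x|x)$, and then $\nabla\kappa$.
\end{proof}

\subsection{Higher-order Markov chains}

Fix $d\geq 1$ and write $x_{s:t}=(x_s,\ldots,x_t)$.
Regard each word $x_{1:(d+1)}$ as an edge from $x_{1:d}$ to $x_{2:(d+1)}$.
The resulting graph on $\X^d$ is strongly connected, because appending the $d$ letters of a vertex leads to that vertex from anywhere.
Its Markov kernels are exactly the strictly positive $d$-th-order Markov kernels $w(x_{d+1}|x_{1:d})$.

If $p$ is the stationary distribution of such a kernel, then $x_{1:d}$ and $x_{2:(d+1)}$ have the same law under $p(x_{1:d})w(x_{d+1}|x_{1:d})$.
Hence $x_1,\ldots,x_{d+1}$ share one law $p^{(1)}$, the {\em marginal stationary distribution}.

\begin{theorem}[Theorem~2 of \cite{Sei2024}, with uniqueness] \label{theorem:higher}
For every $H:\X^{d+1}\to\R$, one can choose $\kappa\in\R^{\X^d}$ and $\delta\in\R^\X$ so that
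\begin{align}
 w(x_{d+1}|x_{1:d})
 =\exp\big(H(x_{1:(d+1)})+\kappa(x_{2:(d+1)})-\kappa(x_{1:d})-\delta(x_{d+1})\big)
 \label{eq:kernel}
\end{align}
is a $d$-th-order Markov kernel with marginal stationary distribution $r$.
These conditions determine $\delta$, and determine $\kappa$ up to an additive constant.
\end{theorem}

\begin{proof}
On the graph above, take $C=H$ and $q(x_{1:(d+1)})=r(x_1)\cdots r(x_{d+1})$, and let $V$ consist of all functions
\[
 f(x_{1:(d+1)})=\kappa(x_{2:(d+1)})-\kappa(x_{1:d})-\delta(x_{d+1}).
\]
The space $V$ contains the constants and all $\nabla\kappa$.
Also $q>0$, and $\langle q,\nabla\kappa\rangle=0$ because $x_{1:d}$ and $x_{2:(d+1)}$ have the same law under $q$.
For a Markov kernel with stationary distribution $p$, the two sides of (\ref{eq:match}) are $-\sum_a p^{(1)}(a)\delta(a)$ and $-\sum_a r(a)\delta(a)$.
So (\ref{eq:match}) says that $p^{(1)}=r$, and Lemma~\ref{lemma:main} gives a unique $w$.
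This kernel determines
\[
 \delta(a)=H(a,\ldots,a)-\log w(a|a,\ldots,a),
\]
and then $\nabla\kappa$, which fixes $\kappa$ up to a constant by connectivity.
\end{proof}

\begin{remark} \label{remark:program}
Here the objective is $\langle q,H\rangle-\sum_a r(a)\delta(a)$.
The construction therefore amounts to minimizing $\sum_a r(a)\delta(a)$ over all $(\kappa,\delta)$ for which the row sums of (\ref{eq:kernel}) are at most one.
\end{remark}

\section{A numerical example} \label{section:example}

Take $d=1$, $\X=\{0,1\}$, $H(x,y)=xy\log 3$ and $r=(2/3,1/3)$.
The space $V$ is cut out by the equation $f(0,0)+f(1,1)=f(0,1)+f(1,0)$.
Writing $w_{xy}=w(y|x)>0$, we have to maximize $w_{00}^4w_{01}^2w_{10}^2w_{11}$ subject to
\[
 w_{00}w_{11}=3w_{01}w_{10},\qquad w_{00}+w_{01}\leq 1,\qquad w_{10}+w_{11}\leq 1.
\]
The Markov kernel on the left below meets these constraints:
\[
 (w_{xy})=\begin{pmatrix}3/4&1/4\\ 1/2&1/2\end{pmatrix},
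 \qquad
 \big(r(x)w_{xy}-q(x,y)\big)=\frac{1}{18}\begin{pmatrix}1&-1\\ -1&1\end{pmatrix}.
\]
The matrix on the right is orthogonal to $V$, so (\ref{eq:match}) holds with the stationary distribution $p=r$.
By uniqueness, $w$ is the maximizer.
It corresponds to $\delta(0)=\log(4/3)$, $\delta(1)=\log 6$ and $\kappa(1)-\kappa(0)=\log(3/2)$.

\section{Discussion} \label{section:discussion}

\subsection{Relation to earlier proofs}

The proof in \cite{Sei2024}, based on \cite{CCC1987}, minimizes the divergence rate over stationary joint distributions and obtains $\kappa$ and $\delta$ as multipliers.
It uses the Perron--Frobenius theorem to define the exponential family, extends the divergence continuously to the boundary, proves strict convexity, and proves steepness at two kinds of boundary points.
Our problem exchanges the roles of variables and multipliers, and none of these four steps occurs.
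Every feasible kernel is positive and has the form (\ref{eq:kernel}) from the start.

Another route is to minimize $\log\rho(\delta)+\sum_a r(a)\delta(a)$, where $\rho(\delta)$ is the Perron--Frobenius eigenvalue of the matrix on $\X^d$ with edge weights $e^{H-\delta}$.
This problem serves for computation in \cite{HW2016,Sei2024}.
With a coercivity estimate it also yields existence, by an argument familiar in thermodynamic formalism (see, e.g., \cite{GKLM2018}).
That argument needs positive left and right eigenvectors, the differentiability of the eigenvalue, and the formula for its gradient.
We need no eigenvalue theory, and the only function we differentiate is an explicit finite sum of exponentials.

The individual ingredients are known.
Replacing an eigenvalue equation by inequalities is the idea of the Collatz--Wielandt formula, and Remark~\ref{remark:program} is the eigenvalue problem above rewritten in this way; see \cite{FG2018} for that formula and for related entropy maximization.
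Constraints like those defining $S$, with state occupation measures as dual variables, occur in entropy-regularized Markov decision processes \cite{NJG2017,YZ2020}.
The multiplier step is a case of the Karush--Kuhn--Tucker rule, in which linear algebra suffices because the standard argument of Lemma~\ref{lemma:positive} supplies the signs.
The passage to $\X^d$ and the use of the independent chain as a reference follow \cite{Sei2024}, and the uniqueness step rests, as it does there, on Gibbs' inequality.
The contribution of this paper is to combine these into a self-contained existence proof.

\subsection{The generalized Pythagorean theorem}

The version of this theorem used in \cite{Sei2024} (Lemma~3 there) also follows from Lemma~\ref{lemma:main}.
Let $V$ be spanned by given functions $F_1,\ldots,F_K$, the constants and all $\nabla\kappa$.
Let $E$ be the set of Markov kernels $v$ with $\log v\in C+V$, and let $M$ be the set of Markov kernels under which the $F_k$ have prescribed stationary means.
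For any $u\in M$ with stationary distribution $p_u$, take $q(x,y)=p_u(x)u(y|x)$.
Then (\ref{eq:match}) describes $M$, so $M\cap E$ consists of one kernel $w$.
With $D(u|v)=\sum_{x,y}p_u(x)u(y|x)\log(u(y|x)/v(y|x))$, equation (\ref{eq:match}) for $f=\log(w/v)$ and $v\in E$ reads
\[
 D(w|v)=D(u|v)-D(u|w),
\]
which is the Pythagorean relation.

\subsection{Infinite state spaces}

An extension to infinite state spaces is conjectured in \cite{Sei2024}, and Gaussian autoregressive cases are treated in \cite{SS2026}.
Our proof uses finiteness for compactness, for choosing one $t$ that suits all rows, and for obtaining the multipliers.
It does not settle that conjecture.

\end{document}
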